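# Learning k-Valued Type Logical Grammars from Structured Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonato and Retoré showed that rigid Lambek grammars are learnable from proof-tree structures, and asked whether this is an instance of a general theorem on type logical grammars. We prove such a theorem. For every deductive system given by propositional rule schemata and every $k$, the $k$-valued grammars are learnable from structures, by an algorithm which is incremental and never overgeneralizes. No normalization, subformula property or decision procedure is assumed. Types may also be taken modulo equations such as associativity and commutativity, under a condition which holds for minimalist categorial grammars and cannot be dropped.

## 1 Presentation

**Learning by unification.** A type logical grammar consists of a lexicon and a fixed logic. It is *$k$-valued* when each word has at most $k$ types, and *rigid* when $k=1$. The main theorem of Bonato and Retoré [4] states that rigid Lambek grammars are identifiable in the limit, in the sense of Gold [12], from normal proofs whose types have been erased. Their algorithm RLG types the examples and unifies the types received by each word. They conclude by asking for a general result covering all type logical grammars with suitable properties.

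**Previous work.** The method comes from Buszkowski and Penn [6]. Kanazawa [13] proved that $k$-valued basic categorial grammars are learnable, by showing that their languages have *finite elasticity*. He extended this only in part to general combinatory rules, and Moreau [18] gave a sufficient condition for some $k$-valued classes of such grammars.

Other systems have been treated one at a time. Béchet and Foret [3] learn $k$-valued non-associative Lambek grammars. Bonato and Retoré [5] learn rigid Lambek grammars with product and outline a $k$-valued extension. Kobele et al. [14] treat a relative of minimalist grammars, and Fulop [11] induces multimodal lexicons by unification from trees annotated with λ-terms. We know of no earlier theorem covering the $k$-valued grammars of an arbitrary system of rules. Some annotation of the sentences is necessary, since rigid Lambek grammars are not learnable from strings [10].

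**Two obstacles.** First, Kanazawa's method is unavailable in general: finite elasticity already fails for the rigid Lambek languages of [4] (Example 1).

Second, minimalist categorial grammars have an associative and commutative product, so most general unifiers need not exist. The argument sketched for them in [4] selects a unifier by referring to the unknown target. This gap is real, since the same argument would apply to a class that is not learnable (Proposition 4).

**Aims of the paper.** Theorem 1 extends the theorem of [4] in three ways.

- The Lambek calculus is replaced by any system of rule schemata.
- Rigid grammars are replaced by $k$-valued ones. Like RLG, the learner needs only its last guess and the new example, and never guesses a structure outside the target. For rigid Lambek grammars it is RLG.
- Types may be taken modulo equations, provided the logic is *guarded*. This covers $k$-valued minimalist categorial grammars, even with introduction rules for the slashes.

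In place of finite elasticity, we prove that the $k$-valued languages cut any given target language in only finitely many ways.

## 2 Type logical grammars: LCG, MCG and beyond

Fix a finite set $\Sigma$ of words, a finite set $F$ of connectives with arities, and a countably infinite set $Pr$ of primitive types, which also serve as variables. Each connective is either *free* or *equational*. The sentence type $s$ is a free connective of arity 0.

Fix also a finite set $E$ of equations between terms built from variables and equational connectives. In each equation, every symbol must occur equally often on both sides. A *type* is a term over $F$ and $Pr$, modulo $E$.

In the *free case* all connectives are free and $E=\emptyset$. This is the usual setting, and that of Lambek grammars (LCG). In minimalist categorial grammars (MCG) [4, 16], the slashes are free and $E$ makes $\otimes$ associative and commutative.

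Applying an equation rearranges equational connectives and the subterms substituted for its variables. It keeps the number of copies of each such subterm and moves none across a free connective. An equation with a variable as one side is trivial. This gives three facts.

- **(T1)** The size $|A|$ of a type, its number of symbol occurrences, is well defined, and $|\sigma A|\ge|A|$ for every substitution $\sigma$. A type has a finite, computable set of representatives.
- **(T2)** A term with a free head is equal only to terms with the same head and equal arguments.
- **(T3)** Let $\mathrm{Occ}_d(A)$ be the multiset of types found at the positions of $A$ that carry a free connective and have exactly $d$ free connectives strictly above them. It does not depend on the representative of $A$.

A *grammar* $G$ is a finite set of assignments $a\mapsto A$, and $G(a)$ is the set of types of $a$. Following [13, 4], write $G\sqsubseteq H$ when $\sigma G\subseteq H$ for some substitution $\sigma$. This preorder is decidable by (T1), since the relevant values of $\sigma$ are subterms of representatives of types of $H$.

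We write $G\uplus G'$ for the union after renaming variables apart. Thus $G\uplus G'\sqsubseteq H$ if and only if $G\sqsubseteq H$ and $G'\sqsubseteq H$.

### 2.1 Rules and Parse Structures

A *rule* has finitely many sequents as premises and one as conclusion. Sequents may have any format, such as lists or trees of types. The instances of a rule are obtained by substitution, with no side condition on types. A schema with context letters $\Gamma,\Delta$ stands for the family of rules obtained by spelling out its contexts.

**Definition 1.** A *deductive system* is a computable list of rules. A *proof-tree structure* is obtained from a proof of $s$ by erasing the types, keeping the name of the rule at each node, and attaching a word to each hypothesis of the end sequent. A *type logic* is a deductive system together with a recursively enumerable set $S$ of its structures.

The *structure language* $\mathrm{PL}(G)$ consists of the structures $T\in S$ of proofs in which each hypothesis carrying a word $a$ has a type in $G(a)$.

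For LCG, $S$ is the set of normal structures, those in which no introduction supplies the functor of an elimination. The rule labels determine the lengths of all contexts, so these are the structures of [4].

MCG has the rules $[ID]$, $[/E]$, $[\backslash E]$ and $[\otimes E]$. The last takes a major premise $A\otimes B$ and a minor premise $C$, discharges two hypotheses $A,B$ of the latter, and concludes $C$. The structure records which leaves are discharged. We treat lexical axioms as undischarged hypotheses, and erase the word-sequence labels, which do not constrain types.

## 3 Learning Framework: Gold's Model and Characteristic Samples

A *learner* maps finite sequences of structures to grammars. It *learns* a class if, for each $G$ in the class and each enumeration of $\mathrm{PL}(G)$, its guesses are eventually one fixed $G'$ with $\mathrm{PL}(G')=\mathrm{PL}(G)$. On such data, a learner is

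- *set-driven* if its guess depends only on the set of examples;
- *consistent* if its guess generates the examples;
- *conservative* if it keeps any guess that generates the new example;
- *monotone* if the language of each guess is included in that of the next;
- *incremental* if each guess is computed from the previous guess and the new example.

A class is not learnable if its languages include an infinite strictly increasing chain together with its union [12, 13]. Finite elasticity excludes such chains altogether.

**Example 1.** In LCG, put $X_0=p$ and $X_{n+1}=X_n/q$. Let $G_n=\{a\mapsto s/X_n,\ b\mapsto X_n\}$. Substituting $p/q$ for $p$ shows that $\mathrm{PL}(G_n)\subseteq\mathrm{PL}(G_{n+1})$. The normal structure $a(\lambda x_1\dots x_j.\,b\,x_1\cdots x_j)$, built with $[/E]$ and $[/I]$, belongs to $\mathrm{PL}(G_n)$ exactly when $j\le n$. So the chain is strict, and finite elasticity fails.

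A *characteristic sample* of a language $L$ in a class is a finite $D\subseteq L$ such that every language of the class containing $D$ contains $L$ [2]. The next lemma is a known consequence of Angluin's theorem [1], usually credited to Kobayashi (see [15]). We include a proof.

**Lemma 1.** *Let $U_0,U_1,\dots$ be a computable list, and let $L_0,L_1,\dots$ be sets of its elements, with $U_t\in L_i$ decidable in $t$ and $i$. If every $L_i$ has a characteristic sample, some computable learner converges on every enumeration of every $L_i$ to an index of $L_i$.*

*Proof.* Put $L_i[e]=\{U_t\in L_i: t<e\}$. Let $e(i,n)$ be the least $e\le n$ such that, for all $j\le n$, $L_i[e]\subseteq L_j$ implies $L_i[n]\subseteq L_j$. This number is nondecreasing in $n$, and is bounded because $L_i$ has a characteristic sample. For its limit $e(i)$, the set $L_i[e(i)]$ is a characteristic sample.

On $n$ examples forming a set $D$, output the least $i\le n$ with $L_i[e(i,n)]\subseteq D\subseteq L_i$, or 0 if there is none. The least index of the target $L$ eventually passes this test forever. Each smaller index $i$ eventually fails it forever: either $L\not\subseteq L_i$, or $L\subsetneq L_i$ and then $L_i[e(i)]\not\subseteq L$. ∎

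## 4 An Algorithm for Learning k-Valued Type Logical Grammars

### 4.1 General Forms and Guards

**Definition 2.** A *general form* of $T\in S$ is a finite set $GF(T)$ of assignments of terms to words such that, for every grammar $G$,
$$T\in\mathrm{PL}(G)\iff GF(T)\sqsubseteq G.$$
It is *guarded* if each of its variables has at least one occurrence which is a whole assigned term or an immediate argument of a free connective. A type logic is *guarded* if a guarded general form can be computed from each $T\in S$.

The guarding occurrence may belong to any word. For instance, $\{a\mapsto x\otimes y,\ b\mapsto(x\backslash s)/y\}$ is guarded.

**Proposition 1.** *In the free case every type logic is guarded.*

*Proof.* We use the usual principal typing argument. Rename apart the rules at the nodes of $T$. Equate the types in each premise with the corresponding types in the conclusion of the rule deriving it, and equate the final goal with $s$. The solutions give exactly the proofs with structure $T$.

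There is a solution, hence a most general one $\theta$. For each hypothesis $P$ of the end sequent, carrying a word $a$, put $a\mapsto\theta P$ in $GF(T)$. This is a general form, and it is guarded since all connectives are free. ∎

This covers basic and combinatory categorial grammars given by schemata. It covers the associative, non-associative and commutative Lambek calculi, with or without products, additives or exponentials. It also covers the multimodal systems of [17], with any finite set of structural rules.

For the next proposition, let the slashes be free and $\otimes$ be equational. Call a structure *normal* if the conclusion of an introduction never becomes the functor of an elimination, even after passing through minor premises of $[\otimes E]$ or structural steps.

**Proposition 2.** *Consider a natural deduction system whose logical rules are among $[ID]$, $[/E]$, $[\backslash E]$, $[/I]$, $[\backslash I]$, $[\otimes E]$. Suppose that each hypothesis is used once, that contexts are managed independently of types, and that $S$ consists of normal structures. Then the logic is guarded. In particular, MCG is guarded.*

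*Proof.* The conclusion of $[\otimes E]$ repeats the type of its minor premise, and a structural step repeats that of its premise. Call a maximal chain of nodes linked in this way a *segment*, and give each segment a variable. The proofs with structure $T$ are the solutions modulo $E$ of these equations:

- $x=s$, for the root segment;
- $x=y/z$ or $x=z\backslash y$, for each slash elimination with functor $x$, conclusion $y$ and argument $z$;
- $x=y/z$ or $x=z\backslash y$, for each introduction with conclusion $x$, premise $y$ and discharged hypothesis $z$;
- $x=y\otimes z$, for each $[\otimes E]$ with major premise $x$ and discharged hypotheses $y,z$.

Fix one solution. A segment starting at an introduction cannot end as a functor, by normality. By (T2) it cannot end as the root or as the major premise of $[\otimes E]$. So it ends as an argument or as the premise of an introduction. Consequently no variable is the left side of two equations.

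In the fixed solution, each left side is strictly larger than the variables on its right. Unfolding the equations therefore terminates, and gives a substitution $\theta$ whose instances are exactly the solutions. The assignments $a\mapsto\theta x$, for segments $x$ starting at a leaf with word $a$, make up a general form.

Every other segment occurs on some right side. This is clear if it starts at a discharged hypothesis or a slash elimination, and follows from its end if it starts at an introduction. Passing repeatedly from a right side to its left side increases size, so we eventually reach a segment starting at a word. Hence every $\theta x$ is a subterm of a term of $GF(T)$.

Finally, a variable of $GF(T)$ is not a left side, so its segment ends as an argument or as the premise of an introduction. It therefore occurs directly under a slash in some right side, and thus in $GF(T)$. ∎

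From now on we fix a guarded logic and its general forms. By Definition 2, $G\sqsubseteq H$ implies $\mathrm{PL}(G)\subseteq\mathrm{PL}(H)$, and $T\in\mathrm{PL}(G)$ is decidable for $T\in S$.

### 4.2 The TLG (Type Logical Grammar) Algorithm

Call $E$ *finitary* if, for each finite system of equations between types, one can compute a finite *complete* set of unifiers: a set of which every unifier is an instance modulo $E$. This holds in the free case, and when $E$ makes some binary connectives associative and commutative [8]. The algorithm assumes that $E$ is finitary.

- **input:** a finite set $D\subseteq S$;
- **output:** a grammar $TLG_k(D)$, if some $k$-valued grammar generates $D$.

As a running example, take LCG with $k=2$. Put $T_0=b$ and $T_{n+1}=[/E](a,T_n)$, and let $D=\{T_4\}$.

**Step 1.** Compute $X=GF(D)=\biguplus_{T\in D}GF(T)$.
$$X:\qquad a\mapsto s/x_1,\ x_1/x_2,\ x_2/x_3,\ x_3/x_4\qquad b\mapsto x_4$$

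**Step 2.** Consider each way of partitioning the types of every word into at most $k$ blocks. Compute a complete set of unifiers $\sigma$ that equate the types within each block, and collect the grammars $\sigma X$. Fail if no grammar is collected.

**Step 3.** Keep the $\sqsubseteq$-minimal grammars of this collection. Replace each by the first grammar that is $\sqsubseteq$-equivalent to it in a fixed computable enumeration of the $k$-valued grammars. List the results in that order, without repetition, as $H_1,\dots,H_q$.
$$\begin{array}{lll}H_1:&a\mapsto s/s,\ s/x&b\mapsto x\\ H_2:&a\mapsto s/x,\ x/x&b\mapsto x\\ H_3:&a\mapsto s/x,\ x/s&b\mapsto s\end{array}$$
The five other partitions give $\{a\mapsto s/s,\ b\mapsto s\}$, which is not minimal.

**Step 4.** If $q=1$, output $H_1$. Otherwise use a fixed computable injection to associate a primitive type $p_{A_1,\dots,A_q}$ with each $q$-tuple of types. Let $\pi_j$ be the substitution $p_{A_1,\dots,A_q}\mapsto A_j$. Output the grammar
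$$C(a)=\{P\text{ built from connectives and these primitives}\ :\ \pi_jP\in H_j(a)\text{ for all }j\}.$$

This grammar is finite and computable by (T1). Indeed $|P|$ is bounded, and if $p_{A_1,\dots,A_q}$ occurs in $P$, then each $A_j$ occurs in a representative of a type of $H_j$.

In the example, $H_1$ and $H_2$ generate the $T_n$ with $n\ge1$, and $H_3$ generates those with $n$ even. By Lemma 2 below, the output generates $T_2,T_4,T_6,\dots$.

Step 2 is Kanazawa's $k$-partial unification [13], taken modulo $E$. Step 4 adapts Plotkin's least general generalization [19]. For LCG and $k=1$ there is one partition and one most general unifier, so the output is $RLG(D)$ up to renaming.

**Theorem 1.** *Let $k\ge1$, and fix any guarded type logic, for instance any type logic in the free case.*

1. *Every $k$-valued structure language has a characteristic sample. The $k$-valued grammars are learnable from structures by a computable learner whose guesses are $k$-valued.*
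2. *If $E$ is finitary, then $TLG_k$ learns the $k$-valued grammars from structures. It is set-driven, consistent, conservative, monotone and incremental. The language of $TLG_k(D)$ is the intersection of all $k$-valued structure languages containing $D$.*

### 4.3 Proof of Convergence

For any grammar $X$, let $V(X)$ be the set of $k$-valued grammars $H$ with $X\sqsubseteq H$. Let $C_k(X)$ be the result of Steps 2–4 on $X$.

**Lemma 2.** *Let $E$ be finitary and $V(X)\neq\emptyset$. Then $C_k(X)$ is defined and depends only on $V(X)$. Moreover,*
$$V(C_k(X))=V(X),\qquad \mathrm{PL}(C_k(X))=\bigcap_{H\in V(X)}\mathrm{PL}(H).$$

*Proof.* The grammars of Step 2 belong to $V(X)$. Conversely, suppose $\tau X\subseteq H$ with $H$ $k$-valued. Group the types of each word by their images under $\tau$. Then $\tau$ unifies the blocks, so it is an instance of a computed unifier $\sigma$, and $\sigma X\sqsubseteq H$.

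Thus every member of $V(X)$ lies above a member of the finite collection, hence above some $H_j$. It follows that the $H_j$ represent exactly the minimal equivalence classes of $V(X)$. So the list of Step 3, and with it the output $C$, depends only on $V(X)$.

We claim that for every grammar $Y$,
$$Y\sqsubseteq C\iff Y\sqsubseteq H_j\text{ for all }j.\tag{1}$$
This is trivial when $q=1$. Otherwise $\pi_jC\subseteq H_j$ gives one direction. For the other, suppose $\sigma_jY\subseteq H_j$ for all $j$, and put $\sigma x=p_{\sigma_1x,\dots,\sigma_qx}$. Then $\pi_j\sigma=\sigma_j$, so $\sigma Y\subseteq C$.

Taking $Y=X$ in (1) gives $X\sqsubseteq C$. Since $C$ lies below every member of $V(X)$, we get $V(C)=V(X)$. Taking $Y=GF(T)$ gives the second equality. ∎

The *width* of $T$ is the largest size of a term of $GF(T)$. Let $S_m$ be the set of structures of width at most $m$. By (T1), if all types of $G$ have size at most $m$, then
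$$\mathrm{PL}(G)\subseteq S_m.\tag{2}$$

**Lemma 3.** *For fixed $m$ and $k$, there are only finitely many sets $\mathrm{PL}(H)\cap S_m$ with $H$ $k$-valued.*

The difficulty is that the types of $H$ are not bounded in size. Modulo associativity and commutativity, $x\otimes y$ matches a product of $n$ distinct factors in $2^n-2$ ways. We show that guarded structures can use only boundedly many of these matches.

*Proof.* Put $K=k|\Sigma|$. We normalize a term by renaming its variables $z_1,z_2,\dots$ in order of first occurrence, and we transport maps on its variables accordingly. Let $\mathcal P$ be the finite set of normalized terms of size at most $m$. Fix a $k$-valued grammar $H$.

*Matches.* Suppose $T\in S_m$ and $\sigma GF(T)\subseteq H$. Each assignment of $GF(T)$ then gives, after normalization, a tuple $(a,A,P,\rho)$. Here $P\in\mathcal P$, the map $\rho$ on the variables of $P$ is induced by $\sigma$, and $A=\rho P\in H(a)$. Call these tuples *matches*, and let $M$ be the set of all of them, over all $T$ and $\sigma$. A *joint* of a match is a type $\rho Q$, where $Q$ is a subterm of $P$ with a free head.

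A *partial match* $\nu$ is obtained from a match by restricting $\rho$ to some of the variables. Any match giving $\nu$ in this way is a *completion* of $\nu$. The *rank* of $\nu$ is its number of unassigned variables, which is at most $m$.

The *rest* of $\nu$ is the sum of $|\rho x|$ over all occurrences in $P$ of unassigned variables $x$, computed in a completion. It does not depend on the completion, because $|A|$, $P$ and the assigned values are fixed. It is zero exactly when the rank is zero.

**Claim A.** *Let $r>0$, and let $\nu$ have rest at most $r$. The completions of $\nu$ have altogether at most $m^2$ distinct joints of size greater than $r/m$.*

For a completion $\rho$ and $0\le d<m$, split the multiset $\mathrm{Occ}_d(\rho P)$ into three parts:

- the part $J_d(\rho)$ contributed by the connectives of $P$;
- the part $U_d(\rho)$ inside the values of unassigned variables;
- the part inside the values of assigned variables.

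By (T3), neither the whole multiset nor its third part depends on the completion. So neither does the multiset sum $J_d(\rho)+U_d(\rho)$.

Fix one completion $\rho_0$. Every joint of every completion then lies in $J_d(\rho_0)+U_d(\rho_0)$ for some $d<m$. The $J_d(\rho_0)$ have at most $m$ elements in all. Two occurrences counted at the same $d$ cannot be nested, so the sizes in $U_d(\rho_0)$ add up to at most $r$. Hence at most $m-1$ of them exceed $r/m$. The total is at most $m+m(m-1)=m^2$, which proves Claim A.

Call a finite set $\mathcal C$ of partial matches a *cover* if every match completes one of its members.

**Claim B.** *Let $\nu$ have the largest rest $r$ in a cover $\mathcal C$, and suppose $r>0$. One obtains another cover by replacing $\nu$ with at most $m(K+m^3|\mathcal C|)$ partial matches whose rank is lower by one.*

In each completion $\rho$ of $\nu$, some unassigned variable $x$ has $|\rho x|\ge r/m$. Choose one, and extend $\nu$ by $x\mapsto\rho x$. Replacing $\nu$ with all these extensions preserves the covering property, so it remains to count them.

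There are at most $m$ choices of $x$. The completion comes from a guarded general form. Hence $\rho x$ is either one of the at most $K$ types of $H$, or an immediate argument of a joint $B$ of some match, possibly a different one.

In the second case $|B|>|\rho x|\ge r/m$. That match completes a member of $\mathcal C$, whose rest is at most $r$ by the choice of $\nu$. Claim A leaves at most $m^2|\mathcal C|$ possibilities for $B$. Each has fewer than $m$ immediate arguments, well defined by (T2). This proves Claim B.

*Bounding $M$.* Start with the cover formed by the partial matches that assign no variable, and apply Claim B as long as possible. After $t$ steps the cover has at most $c_t$ members, where
$$c_0=K|\mathcal P|,\qquad c_{t+1}=(1+m^4)c_t+mK.$$
Let $v_t\in\mathbb N^m$ list its numbers of members of ranks $m,m-1,\dots,1$. The sequence $(v_t)$ decreases strictly in the lexicographic order, and the entries of $v_t$ are at most $c_t$.

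We use a standard argument on controlled sequences (see [9]). The finite sequences with these two properties form a finitely branching tree. It has no infinite branch, since the lexicographic order on $\mathbb N^m$ is well founded. By König's lemma it has a finite height $\ell$, which does not depend on $H$.

So the process stops within $\ell$ steps. All members of the last cover have rank zero, so this cover is $M$. Thus $|M|\le h$, where $h=c_\ell$ does not depend on $H$.

*Counting languages.* At most $mh$ types occur as values $\rho x$ in matches. Number them by an injection $\iota$ into $\{1,\dots,mh\}$, and define the *table* of $H$ as
$$\{(a,P,\iota\circ\rho):(a,A,P,\rho)\in M\}.$$
There are finitely many possible tables.

A structure $T\in S_m$ belongs to $\mathrm{PL}(H)$ if and only if there is a map $\tau$ from the variables of $GF(T)$ to $\{1,\dots,mh\}$ such that each assignment of $GF(T)$, with the restriction of $\tau$, gives an entry of the table after normalization. Indeed, if $\sigma GF(T)\subseteq H$, take $\tau=\iota\circ\sigma$. Conversely, such a $\tau$ takes its values in the range of $\iota$, and $\sigma=\iota^{-1}\circ\tau$ sends every assignment of $GF(T)$ into $H$.

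So the table determines $\mathrm{PL}(H)\cap S_m$. ∎

**Proof of Theorem 1.** Let $L=\mathrm{PL}(G)$ with $G$ $k$-valued. By (2) and Lemma 3, there are finitely many sets $L\cap\mathrm{PL}(H)$ with $H$ $k$-valued. For each one different from $L$, pick an element of $L$ outside it. These elements form a characteristic sample $D_L$. Lemma 1, applied to enumerations of $S$ and of the $k$-valued grammars, gives part 1.

For part 2, $V(GF(D))$ is the set of $k$-valued grammars generating $D$. Lemma 2 gives the stated intersection, and shows that $TLG_k$ is set-driven, consistent and monotone.

If $T\in\mathrm{PL}(TLG_k(D))$, then adding $T$ to $D$ does not change $V(GF(D))$. The guess is therefore unchanged, so the learner is conservative. Once $D_L\subseteq D\subseteq L$, the intersection equals $L$, and the guess never changes again.

Finally, Lemma 2 gives
$$V(TLG_k(D)\uplus GF(T))=V(GF(D))\cap V(GF(T))=V(GF(D\cup\{T\})).$$
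Hence $TLG_k(D\cup\{T\})=C_k(TLG_k(D)\uplus GF(T))$, and the learner is incremental. ∎

### 4.4 Consequences and Limits

**Optimality.** A learner that never overgeneralizes on the class must keep its guess on $D$ inside every $k$-valued language containing $D$. So no such learner converges earlier than $TLG_k$ on any enumeration.

The guesses of $TLG_k$ need not be $k$-valued, and this is unavoidable. In the running example, a 2-valued grammar generating $T_4$ lies above some $H_j$, so it generates $T_1$ or $T_0$. The first is outside $\mathrm{PL}(H_3)$ and the second is outside $\mathrm{PL}(H_1)$. Thus no consistent monotone learner for this class can use only 2-valued guesses.

**Complexity.** We do not claim the linear running time of RLG. Consistent learning with $k$-valued guesses is NP-hard already for basic categorial grammars when $k\ge2$ [7]. In the free case, however, the number of revisions has an explicit bound that does not depend on the rules.

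**Proposition 3.** *In the free case, let the types assigned by a $k$-valued target $G$ have total size $N$. Then $TLG_k$ changes its guess at most $((|F|+2)kN)^{kN}$ times.*

*Proof.* Consider the triples $(a,j,p)$ where $j\le k$ and $p$ is a position of some type in $G(a)$. There are at most $kN$ of them. Given a $k$-valued $H$, number the types of each word. Record for each triple whether position $p$ in the $j$-th type of $a$ is absent, carries a variable, or carries a given connective. Record also which triples carry equal subterms. There are at most $((|F|+2)kN)^{kN}$ records.

If $T\in\mathrm{PL}(G)$, each term assigned to $a$ in $GF(T)$ uses only positions of types in $G(a)$. So the record determines whether $GF(T)\sqsubseteq H$. Each change of guess removes a grammar from $V(GF(D))$, and with it all grammars having the same record. ∎

**Learning MCG.** Proposition 2, Theorem 1 and [8] give the following.

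**Corollary 1.** *For every $k$, $TLG_k$ learns the $k$-valued minimalist categorial grammars from structures. The same holds, for normal structures, when $[/I]$ and $[\backslash I]$ are added.*

General forms and finitary unification alone do not imply this corollary.

**Proposition 4.** *There is a type logic with computable general forms and an associative commutative product whose rigid grammars are not learnable from structures, even by a non-computable learner.*

*Proof.* Take $[ID]$ and the single rule
$$\frac{\Gamma\vdash(A/B)\otimes C\qquad\Delta\vdash B}{\Gamma,\Delta\vdash A},$$
and let $S$ contain all structures. General forms are obtained by unfolding, as in Proposition 2, but the variables standing for $C$ have no guard. For $n\ge1$ put
$$G_n:\quad a\mapsto\bigotimes_{0\le i<n}\big((s/p_i)\otimes(p_{i+1}/p_i)\big),\qquad b\mapsto p_0,$$
$$G_\infty:\quad a\mapsto(s/p)\otimes(p/p),\qquad b\mapsto p.$$

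By induction, every subproof other than a leaf $a$ has an atomic type. So every left premise is a leaf $a$, and every structure generated is a comb $R_j=a(a(\cdots(a\,b)))$ with $j$ occurrences of $a$. Following the types from $b$ to the root gives
$$\mathrm{PL}(G_n)=\{R_1,\dots,R_n\},\qquad \mathrm{PL}(G_\infty)=\{R_j:j\ge1\}.$$
This is a strictly increasing chain together with its union. ∎

## 5 Conclusion

When types are ordinary terms, learning $k$-valued grammars from structures requires nothing of the logic beyond its being given by rule schemata. With equations between types some condition is needed, and guardedness suffices. We leave three questions open.

- The bound in Lemma 3 comes from König's lemma. Can it be made elementary?
- Which unguarded logics have learnable $k$-valued grammars?
- Does the theorem extend to logics with quantifiers, whose rules have side conditions on variables?
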